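\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
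\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Linear causal disentanglement\\ via a single observed variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear causal disentanglement writes observed variables as linear combinations of latent variables that obey a linear structural equation model. For non-Gaussian noise and one perfect intervention per latent node, higher-order cumulants are known to identify the model once there are two observed variables. We show that one observed variable is enough. Its distributions across contexts determine the latent graph, of any size and density, for generic parameters and for all non-Gaussian noise with tails lighter than every Poisson tail. The noise distributions are unknown and may all have the same shape. If their shapes are sufficiently distinct, the parameters are determined too. The proof follows the complex zeros of moment generating functions from one context to another. Two constructions give the limits of the result. The tail condition is sharp: with Poisson-type tails, every graph with one source can explain the same data. Moreover, no finite set of cumulants determines the graph, even for bounded noise. Hence two observed variables are optimal for methods that use finitely many cumulants.
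\end{abstract}

\paragraph{MSC classes.} 30D20, 60E10, 62E10, 62H22, 62R01.

\section{Introduction}

An experiment often perturbs many parts of a system but records only a few measurements. It is natural to ask how few measurements can still reveal the causal structure of the system. We study this question for \emph{linear causal disentanglement} (LCD), in which $p$ observed variables $X$ and $q$ latent variables $Z$ satisfy
\[
X = FZ, \qquad Z = \Lambda Z + \epsilon .
\]
Here $F \in \R^{p\times q}$ is a mixing matrix and the entries of $\epsilon$ are independent with mean zero. The weight $\lambda_{i,j}$ is non-zero exactly when $j \to i$ is an edge of a directed acyclic graph (DAG) $\Gcal$ on $[q]=\{1,\ldots,q\}$.

Squires, Seigal, Bhate and Uhler~\cite{SSBU23} identified this model from one perfect intervention per latent node when $F$ is injective, so that $p \geq q$. Leyes Carreno, Meroni and Seigal~\cite[Theorem 1.5]{LMS24} lowered the requirement to $p \geq 2$ for non-Gaussian noise. They view $X = F(I-\Lambda)^{-1}\epsilon$ as an instance of \emph{independent component analysis} (ICA) and decompose its cumulant tensors. The noise variables can be told apart because they push $X$ in different directions of $\R^p$.

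When $p=1$ there is only one direction. Each cumulant is a number, and ICA identifies nothing. The data are $q+1$ distributions on the real line, one per context, while the unknowns include $2q$ distributions on the real line: the noise at each node before and after it is intervened on. This count suggests that the latent DAG is lost. We show that it can be recovered, and we find the tail decay at which our recovery guarantee breaks down.

\paragraph{The setup.}
Fix $q \geq 2$ and, unless stated otherwise, $p=1$. We are given an observational context $k=0$ and $q$ further contexts, which intervene on distinct latent nodes. Knowledge of the targets is not assumed: the latent nodes carry no labels, so we name each one after the context that targets it. A \emph{model} consists of a DAG $\Gcal$ and variables
\begin{equation}\label{eq:model}
X^{(k)} = A^{(k)} \epsilon^{(k)}, \qquad A^{(k)} = F(I-\Lambda^{(k)})^{-1}, \qquad k=0,\ldots,q .
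\end{equation}
We write $\Lambda^{(0)}=\Lambda$ and $\epsilon^{(0)} = (\epsilon_1,\ldots,\epsilon_q)$. For $k\in[q]$, the vector $\epsilon^{(k)}$ is obtained by replacing $\epsilon_k$ with a new independent centered variable $\epsilon_k'$, and $\Lambda^{(k)}$ agrees with $\Lambda$ outside row $k$. That row is zero for a \emph{perfect} intervention. For a \emph{soft} intervention it holds new weights for the edges into $k$.

\begin{definition}
A model is \emph{non-degenerate} if no $A^{(k)}$ has a zero entry. Two models with the same type of interventions are \emph{equivalent} if they give the same distribution of $X^{(k)}$ for each $k$. A DAG is \emph{compatible} with a model if it is the DAG of an equivalent non-degenerate model.
\end{definition}

Non-degeneracy says that each noise variable reaches the observed variable in each context. It holds for generic parameters, and it is the only condition we put on competing models. For the true model, write
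\[
\epsilon_j = \sigma_j \eta_j, \qquad \epsilon_j' = \sigma_j'\eta_j',
\]
where the \emph{scales} $\sigma_j,\sigma_j'$ are positive and the \emph{shapes} $\eta_j,\eta_j'$ have variance one. We call a variable $Y$ \emph{light-tailed} if for every $L>0$ there is a constant $C$ with
\begin{equation}\label{eq:tail}
\PP(|Y|>x) \leq C e^{-L x\log x} \qquad \text{for all } x \geq 1.
\end{equation}
Bounded and sub-Gaussian variables are light-tailed, as are those with tails $e^{-x^\alpha}$ for $\alpha>1$. A Poisson variable satisfies~\eqref{eq:tail} for some $L$, but not for all.

\begin{assumption}\label{ass:main}
~
\begin{enumerate}
\item[(a)] The shapes $\eta_1,\ldots,\eta_q$ are non-Gaussian.
\item[(b)] All $2q$ shapes are light-tailed.
\item[(c)] The entries of $F$, the edge weights, and the scales are generic.
\end{enumerate}
\end{assumption}

The shapes are unknown and need not be generic. For each choice of shapes, part~(c) excludes countably many hypersurfaces of parameters, a set of measure zero; see Definition~\ref{def:generic}.

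\begin{problem}
Under Assumption~\ref{ass:main}, recover $\Gcal$, $F$ and $\Lambda$ from the $q+1$ univariate distributions of $X^{(0)},\ldots,X^{(q)}$.
\end{problem}

\begin{remark}[Rescaling]\label{rmk:rescale}
For an invertible diagonal matrix $D$, replacing $(F,\Lambda^{(k)},\epsilon^{(k)})$ by $(FD^{-1},D\Lambda^{(k)}D^{-1},D\epsilon^{(k)})$ changes neither $\Gcal$ nor $X^{(k)}$. As in~\cite{LMS24}, we seek the parameters up to such a rescaling.
\end{remark}

\paragraph{Main results.}
Our first result recovers the latent DAG. We denote the transitive closure of $\Gcal$ by $\overline{\Gcal}$, and compare DAGs by inclusion of their edge sets.

\begin{theorem}\label{thm:dag}
Let a model with one observed variable and perfect interventions satisfy Assumption~\ref{ass:main}, and let $\Gcal$ be its DAG. Then every compatible DAG $\Hcal$ satisfies
\begin{enumerate}
\item[(i)] $\overline{\Gcal} \subseteq \overline{\Hcal}$;
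\item[(ii)] if $\overline{\Gcal} = \overline{\Hcal}$, then $\Gcal \subseteq \Hcal$.
\end{enumerate}
Hence the distributions determine $\Gcal$: among the compatible DAGs with the smallest transitive closure, it is the smallest. In particular, two equivalent models that both satisfy Assumption~\ref{ass:main} have the same DAG.
\end{theorem}

There is no bound on $q$ or on the in-degrees. The theorem covers the case where all noise variables are uniform. In that case one cannot read off which summand of $X^{(k)}$ comes from which node. The main step of the proof shows that a wrong matching of summands never erases an edge, provided it keeps the transitive closure. Neither minimization can be omitted, see Examples~\ref{ex:sign} and~\ref{ex:closure}.

To recover the weights, we need shapes that are asymmetric and differ between nodes, in the sense of Definition~\ref{def:separated}. We call such shapes \emph{separated}. Almost every exponential tilting of given shapes is separated, by Proposition~\ref{prop:tilt}.

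\begin{theorem}\label{thm:parameters}
Let a model with one observed variable and perfect or soft interventions satisfy Assumption~\ref{ass:main}, with separated shapes. Then every equivalent non-degenerate model has, after a rescaling, the same vectors $A^{(0)},\ldots,A^{(q)}$. For perfect interventions it then has the same $\Gcal$, $F$ and $\Lambda$.
\end{theorem}

For soft interventions, this means that one observed variable constrains the weights as much as the matrices $A^{(k)}$ do for any larger $p$, see Remark~\ref{rmk:soft}.

We next give two lower bounds, both for perfect interventions. A \emph{source} of a DAG is a node without parents. The first bound says that~\eqref{eq:tail} is needed for every $L$: no fixed value will do.

\begin{theorem}\label{thm:tails}
For each $L>0$ there is a centered non-Gaussian variable $\eta$ of variance one that satisfies~\eqref{eq:tail} for this $L$ and has the following property. Take any non-degenerate model with $p=1$, on any DAG, all of whose shapes have the distribution of $\eta$. Then every DAG on $[q]$ with exactly one source is compatible with it. The equivalent models realize a non-empty open set of weights, and their noise variables are non-Gaussian and satisfy~\eqref{eq:tail} for some positive exponent.
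\end{theorem}

A directed path and its reverse each have one source, so not even the causal order survives. The second bound says that the hypothesis $p\geq 2$ in~\cite{LMS24} cannot be removed by any method that reads finitely many cumulants.

\begin{theorem}\label{thm:cumulants}
Fix $d \geq 2$ and a DAG $\Hcal$ on $[q]$ with exactly one source. Let $X^{(0)},\ldots,X^{(q)}$ be any centered real variables with infinite support and finite $d$-th moments. Then some non-degenerate model on $\Hcal$, with bounded non-constant noise, has the same cumulants up to order $d$ in every context. For almost every value of these cumulants, the model can be chosen to satisfy Assumption~\ref{ass:main}.
\end{theorem}

\paragraph{Related work.}
The closest result is~\cite[Theorem 1.5]{LMS24}. We use its model, and its observation that an intervention changes $A^{(0)}$ by a matrix of rank at most one. Our hypotheses differ in two ways. We add the tail condition, and we ask for generic scales in place of a condition on the cumulants of the new noise. Theorem~\ref{thm:tails} and Example~\ref{ex:added} show that neither can be dropped when $p=1$. Other identifiability results for interventional data allow non-linear mixing or non-linear mechanisms, with an injective mixing map~\cite{BRR23,VAS24}. The number of contexts, rather than of observed variables, is reduced in~\cite{LJA26}.

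Identifiability results for overcomplete ICA~\cite{EK04,WS24} require non-collinear columns, and hence $p\geq2$. A single mixture can be separated if the sources take values in a known finite alphabet~\cite{BM17}. Marcinkiewicz~\cite{Mar39} showed that a linear form in independent copies of one fixed non-Gaussian variable with all moments determines its coefficients up to order and sign. In our setting the distributions are unknown, and a competing model may split and regroup the summands.

The use of zeros to undo a convolution is classical, both in the arithmetic of distributions~\cite{LO77} and in blind deconvolution~\cite{LB87,XLTK95}. Light tails are used for multivariate deconvolution with unknown noise in~\cite{GLL22}. The fact that light-tailed non-Gaussian distributions have zeros is due to Ostrovskii~\cite{Ost62}, and Poisson variables are the standard example showing that his growth condition is optimal~\cite{EF21}.

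\paragraph{Outline.}
Section~\ref{sec:factor} assigns zeros to latent nodes. Section~\ref{sec:recovery} proves Theorems~\ref{thm:dag} and~\ref{thm:parameters}, and Section~\ref{sec:lower} proves Theorems~\ref{thm:tails} and~\ref{thm:cumulants}. Section~\ref{sec:algorithm} gives an estimator that converges at the parametric rate. Open problems are in Section~\ref{sec:outlook}.

\section{Coupled factorization}\label{sec:factor}

The moment generating function of $X^{(k)}$ is a product with one factor per latent node. A single such product can have many factorizations. In this section we show that the contexts, taken together, determine which zeros belong to which node.

\subsection{Factoring distributions}

Suppose that $\E e^{uY}$ is finite for all real $u$. Then $M_Y(z)=\E e^{zY}$ is an entire function, positive on $\R$. We define the \emph{spectrum} of $Y$ to be the multiset of reciprocals of its zeros,
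\[
\Sp(Y) = \{\, 1/z \mid z \in \C,\ M_Y(z)=0 \,\}.
\]
It is countable, and each point has finite multiplicity. We write $\uplus$ for the union of multisets in which multiplicities add.

\begin{proposition}\label{prop:spectrum}
Let $Y=\sum_{j=1}^q b_jY_j$, where the $Y_j$ are independent and the $b_j$ are non-zero reals. If $M_Y$ is entire, then so is each $M_{Y_j}$, and $\Sp(Y)=\biguplus_j b_j\Sp(Y_j)$.
\end{proposition}

\begin{proof}
For real $u$ we have $\E e^{uY}=\prod_j \E e^{ub_jY_j}$ by Tonelli's theorem. The factors lie in $(0,\infty]$ and the product is finite, so each factor is finite. Hence $M_Y(z)=\prod_j M_{Y_j}(b_jz)$ on $\C$.
\end{proof}

We use the following extension of Marcinkiewicz's theorem.

\begin{theorem}[Ostrovskii~\cite{Ost62}; see also~\cite{EF21}]\label{thm:ostrovskii}
If $M_Y$ is entire, has no zeros, and satisfies $\log^+\log^+|M_Y(z)|=o(|z|)$ as $z\to\infty$, then $Y$ is Gaussian or constant.
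\end{theorem}

\begin{corollary}\label{cor:nonempty}
If $Y$ is light-tailed, then $M_Y$ is entire. If moreover $Y$ is neither Gaussian nor constant, then $\Sp(Y)\neq\emptyset$.
\end{corollary}

\begin{proof}
Let $|z|=u$ and $L\geq1$. By~\eqref{eq:tail} and the inequality $n^n\geq n!$,
\[
\E|e^{zY}| \leq e^u+\sum_{n\geq1}e^{u(n+1)}\PP(|Y|>n)
\leq e^u\Big(1+C\sum_{n\geq1}\Big(\frac{e^{un/L}}{n!}\Big)^{L}\Big)
\leq e^u\big(1+C\exp(Le^{u/L})\big).
\]
Thus $M_Y$ is entire and $\limsup |z|^{-1}\log^+\log^+|M_Y(z)|\leq 1/L$. Since $L$ is arbitrary, Theorem~\ref{thm:ostrovskii} applies.
\end{proof}

\begin{remark}
If $M_Y$ has finite order, Hadamard's factorization shows that the $d$-th cumulant is $\kappa_d(Y)=-(d-1)!\sum_{w\in\Sp(Y)}w^d$ for all large $d$. So the spectrum decomposes the whole cumulant sequence into powers, much as~\cite{LMS24} decomposes one cumulant tensor into powers of vectors.
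\end{remark}

We can now make Assumption~\ref{ass:main}(c) precise.

\begin{definition}\label{def:generic}
Let $\K\subset\C$ be the field generated by the spectra of the $2q$ shapes. The parameters are \emph{generic} if the entries of $F$, the weights of the edges (old and new, for soft interventions), and the $2q$ scales are algebraically independent over $\K$.
\end{definition}

The field $\K$ is countable, and the real zeros of a non-zero complex polynomial have measure zero. Hence, for any shapes, almost all parameters are generic. A generic model is non-degenerate, because the $j$-th entry of $A^{(k)}$ is a polynomial in which the $j$-th entry of $F$ has coefficient one.

\subsection{Matching contexts}

We first fix the rescaling. Put $B^{(k)}=(I-\Lambda^{(k)})^{-1}$ and $B=B^{(0)}$. The entry $B_{k,j}$ adds up the products of the weights along all directed paths from $j$ to $k$. We write $\an(k)$ and $\de(k)$ for the ancestors and descendants of $k$ in $\Gcal$, excluding $k$ itself.

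We have $B^{(k)}-B=B(\Lambda^{(k)}-\Lambda)B^{(k)}$, and $\Lambda^{(k)}-\Lambda$ vanishes outside row $k$. So $B^{(k)}-B$ is the $k$-th column of $B$ times a row vector. Since $B_{k,k}=1$, that vector is the $k$-th row of $B^{(k)}-B$. Multiplying by $F$ gives the identity from~\cite[Section 3]{LMS24}, valid for any $p$:
\begin{equation}\label{eq:rankone}
A^{(k)}_{\ell,j}-A^{(0)}_{\ell,j}=A^{(0)}_{\ell,k}\big(B^{(k)}_{k,j}-B_{k,j}\big).
\end{equation}
A non-degenerate model with $p=1$ has a unique rescaling with $A^{(0)}=(1,\ldots,1)$, which we call its \emph{normal form}. In normal form we have $F=(1,\ldots,1)(I-\Lambda)$ and
\begin{equation}\label{eq:normal}
X^{(0)}=\sum_{j}\epsilon_j,\qquad X^{(k)}=\epsilon_k'+\sum_{j\neq k}r_{k,j}\epsilon_j,\qquad\text{where}\quad r_{k,j}=1+B^{(k)}_{k,j}-B_{k,j}.
\end{equation}
For perfect interventions, $r_{k,j}=1-B_{k,j}$. For both types, $r_{k,j}=1$ if $j\notin\an(k)$, and $r_{k,j}$ is a non-constant polynomial in the weights if $j\in\an(k)$.

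In normal form we write $\epsilon_j=s_j\eta_j$ and $\epsilon_j'=t_j\eta_j'$. If $a_1,\ldots,a_q$ are the entries of the original $A^{(0)}$, then $s_j=a_j\sigma_j$, $t_j=a_j\sigma_j'$, and the weight of $j\to i$ is multiplied by $a_i/a_j$. Passing from the original parameters to $a$, the rescaled weights, $s$ and $t$ is birational over $\mathbb{Q}$. Hence, for a generic model, the normal form weights $\lambda$ and the numbers $s,t$ are algebraically independent over $\K$. We treat them as indeterminates, and the subfield $\K(\lambda,s,t)$ of $\C$ as a field of rational functions.

From now on models are in normal form. Under Assumption~\ref{ass:main}, Proposition~\ref{prop:spectrum} gives
\begin{equation}\label{eq:spectra}
\Sp(X^{(0)})=\biguplus_j s_j\Sp(\eta_j),\qquad
\Sp(X^{(k)})=t_k\Sp(\eta_k')\uplus\biguplus_{j\neq k}r_{k,j}s_j\Sp(\eta_j).
\end{equation}
We call $\Sp(\epsilon_j)=s_j\Sp(\eta_j)$ the $j$-th \emph{block}. The blocks are pairwise disjoint by genericity, and non-empty by Corollary~\ref{cor:nonempty}. They behave like the columns in~\cite[Proposition 2.6]{LMS24}.

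\begin{proposition}\label{prop:pattern}
Under Assumption~\ref{ass:main}, the $j$-th block is disjoint from $\Sp(X^{(k)})$ if $j\in\an(k)\cup\{k\}$, and is contained in $\Sp(X^{(k)})$ otherwise.
\end{proposition}

\begin{proof}
A point of the block is $cs_j$ with $c\in\K\setminus\{0\}$. No point of $\Sp(X^{(k)})$ involves $s_k$, which settles the case $j=k$. For $j\neq k$, the points that involve $s_j$ are those of $r_{k,j}s_j\Sp(\eta_j)$. If $j\in\an(k)$ then $r_{k,j}\notin\K$, so $cs_j$ is not among them. Otherwise $r_{k,j}=1$.
\end{proof}

A competing model need not be generic, so it might split the blocks or merge them. The next result rules this out. We mark the noise and parameters of the competing model with a tilde.

\begin{proposition}\label{prop:blocks}
Let a model on $\Gcal$ satisfy Assumption~\ref{ass:main}, and take an equivalent non-degenerate model on $\Hcal$. Then $\Sp(\wt\epsilon_j)=\Sp(\epsilon_j)$ for all $j$, and $\overline{\Gcal}\subseteq\overline{\Hcal}$.
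\end{proposition}

\begin{proof}
By Proposition~\ref{prop:spectrum}, the spectra of the competing noise variables are defined, and
\begin{equation}\label{eq:competitor}
\Sp(X^{(0)})=\biguplus_j\Sp(\wt\epsilon_j),\qquad
\Sp(X^{(k)})=\Sp(\wt\epsilon_k^{\,\prime})\uplus\biguplus_{j\neq k}\wt r_{k,j}\Sp(\wt\epsilon_j).
\end{equation}
Suppose that $\Sp(\wt\epsilon_j)$ contains points $w$ and $w'$ of distinct blocks $u$ and $v$. One of these indices differs from $j$, say $u$. Then $\wt r_{u,j}w$ and $\wt r_{u,j}w'$ lie in $\Sp(X^{(u)})$, so their ratio does not involve $s_u$, by~\eqref{eq:spectra}. But their ratio is $w/w'$, which is $s_u/s_v$ times a non-zero element of $\K$. This is a contradiction.

So each of the $q$ multisets $\Sp(\wt\epsilon_j)$ lies within one block. Together they exhaust $q$ disjoint non-empty blocks. Hence there is a permutation $\pi$ of $[q]$ with $\Sp(\wt\epsilon_j)=\Sp(\epsilon_{\pi(j)})$ for all $j$.

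If $j\notin\an_{\Hcal}(k)\cup\{k\}$, then $\wt r_{k,j}=1$, so block $\pi(j)$ is contained in $\Sp(X^{(k)})$. By Proposition~\ref{prop:pattern},
\[
\an(k)\cup\{k\}\subseteq\pi\big(\an_{\Hcal}(k)\cup\{k\}\big).
\]
We show that $\pi(k)=k$ by induction along a topological order of $\Hcal$. If $\pi$ fixes each element of $\an_{\Hcal}(k)$, the right-hand side is $\an_{\Hcal}(k)\cup\{\pi(k)\}$. It contains $k$, so $\pi(k)=k$. The inclusion now reads $\an(k)\subseteq\an_{\Hcal}(k)$.
\end{proof}

\section{Recovery from one observed variable}\label{sec:recovery}

We now know the blocks and the transitive closure. It remains to find where each block moves in each context. For arbitrary shapes this can be ambiguous, and we show that the DAG is recoverable regardless. For separated shapes there is no ambiguity.

\subsection{The latent DAG}

In this subsection the interventions are perfect. We first list the values that a competing coefficient can take.

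\begin{proposition}\label{prop:candidates}
In the setting of Proposition~\ref{prop:blocks}, suppose that $\overline{\Gcal}=\overline{\Hcal}$. Then for all $k$ and all $j\in\an(k)$,
\begin{equation}\label{eq:candidates}
\wt r_{k,j}=c_{k,j}\frac{y_{k,j}}{s_j},\qquad\text{where}\quad c_{k,j}\in\K\setminus\{0\},\quad y_{k,j}\in\{r_{k,m}s_m \mid m\in\an(k)\}\cup\{t_k\}.
\end{equation}
\end{proposition}

\begin{proof}
Compare the expressions for $\Sp(X^{(k)})$ in~\eqref{eq:spectra} and~\eqref{eq:competitor}. The terms indexed by nodes outside $\an(k)\cup\{k\}$ coincide, by Proposition~\ref{prop:blocks}. We can cancel them, since multiplicities are finite. Hence
\[
\wt r_{k,j}s_j\Sp(\eta_j)\subseteq t_k\Sp(\eta_k')\uplus\biguplus_{m\in\an(k)}r_{k,m}s_m\Sp(\eta_m).
\]
Any point of the left-hand side gives~\eqref{eq:candidates}.
\end{proof}

The true model has $y_{k,j}=r_{k,j}s_j$ and $c_{k,j}=1$. A competitor may send a block into the image of another block, or into the spectrum of the new noise. It may send several blocks to the same place, and we have no control over the constants $c_{k,j}$. None of these choices can cancel an edge, as follows.

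\begin{proposition}\label{prop:nocancel}
Choose any $c_{k,j}$ and $y_{k,j}$ as in~\eqref{eq:candidates}. Let $\wt B$ be the $q\times q$ matrix with ones on the diagonal, with $\wt B_{k,j}=1-c_{k,j}y_{k,j}/s_j$ for $j\in\an(k)$, and with zeros elsewhere. Then $(\wt B^{-1})_{k,j}\neq0$ for every edge $j\to k$ of $\Gcal$.
\end{proposition}

\begin{proof}
Number the nodes so that edges go from smaller to larger indices. Then $\wt B$ is lower unitriangular. For $i\in\an(\ell)$, call the position $(\ell,i)$ \emph{aligned} if $y_{\ell,i}=r_{\ell,i}s_i$, and \emph{misaligned} otherwise. Write
\[
\wt B=U-V,
\]
where $V_{\ell,i}=c_{\ell,i}y_{\ell,i}/s_i$ at misaligned positions and $V$ is zero elsewhere. The matrix $U$ is lower unitriangular. It has entries $1-c_{\ell,i}r_{\ell,i}$ at aligned positions and entries $0$ or $1$ elsewhere, so it is a matrix over $\K[\lambda]$.

Fix an edge $j\to k$, let $x$ be the $j$-th column of $\wt B^{-1}$, and suppose that $x_k=0$. We have $x_j=1$, and $x_i=0$ for $i<j$. The entry $x_i$ is computed from the first $i$ rows of $\wt B$, so it involves no $s_m$ with $m\geq i$. Put
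\[
S=\{i<k \mid x_i\neq0\}\cup\{k\}.
\]
The smallest element of $S$ is $j$ and the largest is $k$. Restricting rows and columns to $S$ gives $(U_S-V_S)x_S=e_j$, where $e_j$ is a standard basis vector. Let $\alpha=(\alpha_\ell)_{\ell\in S}$ be the last row of $(U_S)^{-1}$. Then $\alpha_\ell\in\K[\lambda]$ and $\alpha_k=1$. Multiplying by $\alpha$ and using $\alpha U_Sx_S=x_k=0$, we obtain
\begin{equation}\label{eq:key}
\alpha_j+\sum_{i\in S\setminus\{k\}}\beta_ix_i=0,\qquad\text{where}\quad\beta_i=\sum_{\ell\in S}\alpha_\ell V_{\ell,i}.
\end{equation}
By the definition of $V$, the element $s_i\beta_i$ is a $\K[\lambda]$-linear combination of the $t_\ell$ and the $s_m$ with $m\neq i$.

\emph{Step 1: all $\beta_i$ vanish, and $\alpha_j=0$.} Suppose that some $\beta_i$ in~\eqref{eq:key} is non-zero, and take the largest such $i$. View the terms of~\eqref{eq:key} as rational functions of $s_i$. The term $\beta_ix_i$ is $1/s_i$ times a non-zero element that is free of $s_i$. For $h<i$, the factor $x_h$ is free of $s_i$ and $\beta_h$ is a polynomial in $s_i$. Finally, $\alpha_j$ is free of $s_i$. So the left-hand side has a pole at $s_i=0$, which is impossible. Hence all $\beta_i$ vanish, and~\eqref{eq:key} gives $\alpha_j=0$.

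\emph{Step 2: the position $(k,j)$ is aligned.} We use $s_j\beta_j=0$. If $y_{k,j}=t_k$, then the coefficient of $t_k$ in $s_j\beta_j$ is $c_{k,j}\neq0$, because $t_k$ occurs only in row $k$. This is impossible. Suppose instead that $y_{k,j}=r_{k,m}s_m$ with $m\neq j$. The coefficient of $s_m$ in $s_j\beta_j$ gives the identity
\begin{equation}\label{eq:ideal}
c_{k,j}(1-B_{k,m})+\sum_{\ell\in T}\alpha_\ell\, c_{\ell,j}(1-B_{\ell,m})=0\qquad\text{in }\K[\lambda],
\end{equation}
where $T$ is a set of descendants of $m$, all smaller than $k$. For each descendant $\ell<k$ of $m$, choose one edge into $\ell$ from a node of $\de(m)\cup\{m\}$. Evaluate~\eqref{eq:ideal} with weight one on the chosen edges and weight zero on all others. Then $B_{\ell,m}=1$ for all these $\ell$, by induction on $\ell$. Also $B_{k,m}=0$, as no edge into $k$ was chosen. So $c_{k,j}=0$, which is again impossible.

\emph{Step 3: $\alpha_j\neq0$.} By Step 2, we have $U_{k,j}=1-c_{k,j}+c_{k,j}B_{k,j}$. The polynomial $B_{k,j}$ equals $\lambda_{k,j}$ plus terms free of $\lambda_{k,j}$. The weight $\lambda_{k,j}$ occurs in $B_{\ell,i}$ only if $i\leq j$ and $\ell\geq k$, so it occurs in no other entry of $U_S$. The corner entry $\alpha_j$ of the inverse of the unitriangular matrix $U_S$ is $-U_{k,j}$ plus a polynomial in the other entries. Hence $\partial\alpha_j/\partial\lambda_{k,j}=-c_{k,j}\neq0$. This contradicts Step 1, so $x_k\neq0$.
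\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dag}]
Take an equivalent non-degenerate model on $\Hcal$. Part (i) is in Proposition~\ref{prop:blocks}. Suppose that $\overline{\Gcal}=\overline{\Hcal}$. The matrix $\wt B=(I-\wt\Lambda)^{-1}$ has off-diagonal entries $1-\wt r_{k,j}$, so it has the form in Proposition~\ref{prop:nocancel}, by Proposition~\ref{prop:candidates}. Therefore $\wt\lambda_{k,j}=-(\wt B^{-1})_{k,j}\neq0$ for each edge $j\to k$ of $\Gcal$. This is (ii).

The DAG $\Gcal$ is itself compatible, so (i) and (ii) characterize it as stated. If both models satisfy Assumption~\ref{ass:main}, we apply (i) and then (ii) in both directions to get $\Gcal=\Hcal$.
\end{proof}

Three examples explain the form of the theorem. The first shows that compatible DAGs can have extra edges, and that Assumption~\ref{ass:main} does not determine the weights.

\begin{example}\label{ex:sign}
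Let $q=2$, let node $1$ be a source, and let $\eta_1$ be symmetric. Changing the sign of $r_{2,1}=1-\lambda_{2,1}$ gives an equivalent model. Hence the weights $\lambda_{2,1}$ and $2-\lambda_{2,1}$ cannot be distinguished. For $\lambda_{2,1}=0$, the DAG $1\to2$ is compatible with a model on the empty DAG. Likewise, changing the sign of $r_{3,1}$ in a generic model on $1\to2\to3$ adds the edge $1\to3$, which keeps the transitive closure.
\end{example}

The second shows that a competitor with a larger transitive closure can erase an edge.

\begin{example}\label{ex:closure}
Let $\Gcal$ have five nodes and the single edge $1\to4$. Let $\eta_1$ be uniform on $\{\pm1\}$, and let $\eta_2,\eta_3,\eta_5$ be uniform on $[-\sqrt3,\sqrt3]$. For $i=2,3,5$, the variable $\epsilon_i$ has the distribution of $\frac12\epsilon_i+\rho_i\epsilon_1$, where $\rho_i=\sqrt3\,s_i/(2s_1)$. Set $\wt\epsilon_j=\epsilon_j$ for all $j$, and let the non-zero weights be
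\[
\wt\lambda_{2,1}=\wt\lambda_{3,1}=1-\rho_5,\qquad
\wt\lambda_{2,5}=\wt\lambda_{3,5}=\wt\lambda_{4,2}=\wt\lambda_{4,3}=\tfrac12 .
\]
Then $\wt r_{k,1}=\rho_5$ and $\wt r_{k,5}=\frac12$ for $k=2,3,4$, while $\wt r_{4,2}=\wt r_{4,3}=\frac12$. The other coefficients equal one. In contexts $2$, $3$ and $4$, nodes $1$ and $5$ of the new model together reproduce $\epsilon_5$. In each context we collect the unused independent summands of $X^{(k)}$ in $\wt\epsilon_k^{\,\prime}$. This gives an equivalent non-degenerate model without the edge $1\to4$.
\end{example}

The third shows that some condition on the new noise, such as a generic scale, is needed.

\begin{example}\label{ex:added}
Let $\Gcal$ be $1\to2$, and suppose that each intervention adds independent noise, so $\epsilon_k'$ has the distribution of $\epsilon_k+\xi_k$. Then, in distribution,
\[
X^{(1)}=\epsilon_1+(\epsilon_2+\xi_1),\qquad X^{(2)}=\epsilon_2+(r_{2,1}\epsilon_1+\xi_2).
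\]
Taking $\wt\epsilon_1=\epsilon_2$ and $\wt\epsilon_2=\epsilon_1$ shows that the empty DAG is compatible.
\end{example}

\subsection{The parameters}

Multiplying a variable by a real number moves each point of its spectrum along a line through the origin of $\C$. Such lines can stand in for the directions in $\R^p$ that are used when $p\geq2$.

\begin{definition}\label{def:separated}
The shapes are \emph{separated} if, for each $j$ and each $w\in\Sp(\eta_j)$, the line $\R w$ contains no other point of $\Sp(\eta_j)$, and no point of $\Sp(\eta_i)$ or $\Sp(\eta_i')$ with $i\neq j$.
\end{definition}

This allows $\eta_j'$ and $\eta_j$ to have the same distribution, so an intervention may change only the variance of the noise.

\begin{proof}[Proof of Theorem~\ref{thm:parameters}]
Put both models in normal form. Fix $j\neq k$ and $w\in\Sp(\epsilon_j)$. We have $w\in\Sp(\wt\epsilon_j)$ by Proposition~\ref{prop:blocks}, so $\wt r_{k,j}w\in\Sp(X^{(k)})$. By separation and~\eqref{eq:spectra}, the only point of $\Sp(X^{(k)})$ on $\R w$ is $r_{k,j}w$. Hence $\wt r_{k,j}=r_{k,j}$, and the vectors $A^{(k)}$ agree. For perfect interventions, $B_{k,j}=1-r_{k,j}$ determines $\Lambda=I-B^{-1}$, and hence $\Gcal$ and $F=(1,\ldots,1)(I-\Lambda)$.
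\end{proof}

The \emph{tilt} of a distribution $\mu$ by $\theta\in\R$ is the distribution proportional to $e^{\theta x}\mu(dx)$.

\begin{proposition}\label{prop:tilt}
Take any light-tailed shapes. For each $j$, tilt $\eta_j$ and $\eta_j'$ by $\theta_j$ and standardize. The new shapes are separated for almost every $\theta\in\R^q$.
\end{proposition}

\begin{proof}
Tilting by $\theta_j$ moves each zero $z$ of the moment generating function to $z-\theta_j$. Standardizing does not change the lines spanned by the zeros, and two zeros span the same line exactly when their reciprocals do. Let $z$ be a zero for $\eta_j$. Let $z'$ be a zero for $\eta_i$ or $\eta_i'$ with $i\neq j$, or a different zero for $\eta_j$, in which case put $i=j$. The shifted zeros span the same line if and only if
\[
(\re z-\theta_j)\im z'=(\re z'-\theta_i)\im z .
\]
The zeros are not real. So for $i\neq j$ this equation defines a hyperplane. For $i=j$ it holds identically only if $z=z'$. There are countably many pairs $(z,z')$, and each excludes a set of measure zero.
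\end{proof}

\begin{example}
Let $\eta_j$ and $\eta_j'$ be standardized Bernoulli variables with log-odds $\theta_j$. Before standardizing, the zeros are $-\theta_j+(2n+1)\pi\mathrm{i}$ for $n\in\mathbb{Z}$. The shapes are separated if the $\theta_j$ are non-zero and their pairwise ratios are irrational.
\end{example}

\begin{remark}[Soft interventions]\label{rmk:soft}
For any $p$, assume that $A^{(0)}$ has no zero column. By~\eqref{eq:rankone}, a second model has the same matrices $A^{(k)}$ if and only if $\wt F=A^{(0)}(I-\wt\Lambda)$ and $\wt B^{(k)}_{k,j}-\wt B_{k,j}=B^{(k)}_{k,j}-B_{k,j}$ for all $j,k$. The conditions on the weights do not involve $p$. So Theorem~\ref{thm:parameters} imposes the same equations on the weights as those studied for $p\geq2$ in~\cite[Section 3]{LMS24}.
\end{remark}

\begin{remark}[Marginals and measurement error]
When $p\geq2$, Theorem~\ref{thm:dag} applies to each coordinate of $X$. So one marginal distribution per context determines the DAG. Also, our proofs use the distributions only through their spectra. They are therefore unaffected by independent additive Gaussian measurement error, even if its variance is unknown and depends on the context.
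\end{remark}

\section{Lower bounds}\label{sec:lower}

Both lower bounds use the same competitor. Its source carries almost all of $X^{(0)}$, and each intervention almost cancels the effect of the source on the observed variable. The new noise is then free to imitate $X^{(k)}$. Interventions are perfect throughout, and we number the contexts so that the only source of $\Hcal$ is node $1$.

\begin{proposition}\label{prop:tree}
For each $\delta>0$ there is a non-empty open set of non-zero weights on the edges of $\Hcal$ for which the numbers $\wt r_{k,j}=1-\wt B_{k,j}$ satisfy
\[
0<|\wt r_{k,j}|<2\quad\text{for all }k\neq j,\qquad |\wt r_{k,1}|<\delta\quad\text{for all }k\neq1 .
\]
\end{proposition}

\begin{proof}
Choose one edge into each node other than $1$. These edges form a spanning tree directed away from node $1$. Give them weight one, and give the other edges weight zero. Then $\wt B_{k,j}\in\{0,1\}$ and $\wt B_{k,1}=1$, so the upper bounds hold near these weights. It remains to make each weight and each $\wt r_{k,j}$ non-zero. These are dense open conditions, since $\wt r_{k,j}$ is a polynomial with constant term one.
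\end{proof}

Such weights, with $\wt F=(1,\ldots,1)(I-\wt\Lambda)$ and any noise variables, define a non-degenerate model in normal form.

\subsection{Poisson tails}

Let $N:(0,\infty)\to[0,\infty)$ be a non-zero step function with bounded support. Let $W[N]$ be the symmetric infinitely divisible variable with L\'evy density $N(|x|)/(2x^2)$ and no Gaussian part. That is,
\[
\log\E e^{uW[N]}=\int_0^\infty\frac{\cosh(ux)-1}{x^2}\,N(x)\,dx .
\]
Its variance is $v=\int N$. Its fourth cumulant is $\int x^2N(x)\,dx>0$, so it is non-Gaussian. Adding independent variables of this form adds the functions $N$. For $r\neq0$, a change of variables shows that $rW[N]$ has the distribution of $W[N^{\langle r\rangle}]$, where
\[
N^{\langle r\rangle}(x)=|r|\,N(x/|r|).
\]
Suppose that $N$ is supported in $(0,1/b]$. The function $(\cosh(ux)-1)/x^2$ increases with $x$, so $\log\E e^{uW[N]}\leq vb^2(\cosh(u/b)-1)$. The Chernoff bound with $u=b\log x$ gives
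\begin{equation}\label{eq:chernoff}
\PP(|W[N]|>x)\leq2\exp(-bx\log x+vb^2x)\qquad\text{for }x\geq1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
Let $b=L+1$ and $\eta=W[b\,\one_{(0,1/b]}]$. It has variance one and satisfies~\eqref{eq:tail} for the given $L$, by~\eqref{eq:chernoff}. In a non-degenerate model with these shapes, $X^{(k)}$ is a sum of non-zero multiples of independent copies of $\eta$. Hence it has the distribution of $W[N_k]$ for a step function $N_k$, and there are constants $\gamma>0$ and $\Gamma\geq2$ with
\[
\gamma\,\one_{(0,\gamma]}\leq N_k\leq\Gamma\,\one_{(0,\Gamma]}\qquad\text{for }k=0,\ldots,q .
\]
Put $\delta=\gamma/(2q\Gamma)$ and take any weights on $\Hcal$ as in Proposition~\ref{prop:tree}. Define
\[
P_j=\delta\,\one_{(0,\delta]}\ \ \text{for }j\neq1,\qquad
P_1=N_0-\sum_{j\neq1}P_j,\qquad
P_k'=N_k-\sum_{j\neq k}P_j^{\langle\wt r_{k,j}\rangle}\ \ \text{for }k\in[q].
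\]
Each subtracted function is at most $\delta\Gamma\,\one_{(0,\delta\Gamma]}$. For $j\neq1$ this follows from $|\wt r_{k,j}|<2\leq\Gamma$. For $j=1$ it follows from $P_1\leq N_0$ and $|\wt r_{k,1}|<\delta$. Hence $P_1$ and all $P_k'$ are at least $\frac{\gamma}{2}\one_{(0,\gamma]}$, and we may set $\wt\epsilon_j=W[P_j]$ and $\wt\epsilon_k^{\,\prime}=W[P_k']$. By~\eqref{eq:normal}, the observed variable of this model has the distribution of $W[N_k]$ in context $k$. The tail bound for the new noise variables follows from~\eqref{eq:chernoff}.
\end{proof}

\subsection{Finitely many cumulants}

Write $\kappa(Y)=(\kappa_2(Y),\ldots,\kappa_d(Y))$, and let $r\cdot\kappa=(r^2\kappa_2,\ldots,r^d\kappa_d)$. Let $\Omega\subset\R^{d-1}$ be the interior of the set of vectors $\kappa(Y)$ with $Y$ finitely supported. It is invariant under $\kappa\mapsto r\cdot\kappa$ for $r\neq0$, and $\kappa_2>0$ on $\Omega$. We recall a standard fact about moments.

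\begin{proposition}\label{prop:interior}
If $Y$ has infinite support and finite $d$-th moment, then $\kappa(Y)\in\Omega$.
\end{proposition}

\begin{proof}
The moment vectors of finitely supported variables form the convex hull of the curve $(x,x^2,\ldots,x^d)$. Suppose that the moment vector of $Y$ is not in its interior. A separating hyperplane gives a non-zero polynomial $Q\geq0$ of degree at most $d$ with $\E Q(Y)\leq0$. Then $Y$ is supported on the zeros of $Q$, a contradiction. The claim follows, since the map from moments to cumulants is a homeomorphism of $\R^d$ and forgetting the mean is an open map.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cumulants}]
Put $x_k=\kappa(X^{(k)})$. By Proposition~\ref{prop:interior}, the point $x=(x_0,\ldots,x_q)$ lies in $\Omega^{q+1}$. By~\eqref{eq:normal}, we need weights on $\Hcal$ and vectors $g_j,g_j'\in\Omega$ with
\begin{equation}\label{eq:match}
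g_1=x_0-\sum_{j\neq1}g_j,\qquad g_k'=x_k-\sum_{j\neq k}\wt r_{k,j}\cdot g_j\quad\text{for }k\in[q].
\end{equation}
These equations express $g_1$ and $g'$ in terms of $x$, $\wt\Lambda$ and $g_2,\ldots,g_q$. Let $O_x$ be the open set of $(\wt\Lambda,g_2,\ldots,g_q)$ for which all edge weights and all $\wt r_{k,j}$ are non-zero, and all $g_j,g_j'$ lie in $\Omega$.

The origin is in the closure of $\Omega$, so we can take $g_2,\ldots,g_q\in\Omega$ arbitrarily small. Take $\wt\Lambda$ from Proposition~\ref{prop:tree} with $\delta$ small. Then $g_1$ is close to $x_0$ and $g_k'$ is close to $x_k$. Hence $O_x$ is non-empty. Centered finitely supported variables with cumulants $g_j,g_j'$ give the required model.

We turn to the last statement. For each $\omega\in\Omega$ with $\omega_2=1$, there is a centered distribution with cumulants $\omega$ and at most $d+1$ atoms, by Carath\'eodory's theorem. Choose one, $\eta_\omega$, whose atoms and probabilities are semialgebraic functions of $\omega$. Each $g\in\Omega$ is uniquely $s\cdot\omega$ with $s>0$, and we realize it by $s\eta_\omega$. This attaches a model to $(\wt\Lambda,g,g')$, and its shapes satisfy Assumption~\ref{ass:main}(a) and (b).

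Call $(\wt\Lambda,g,g')$ \emph{bad} if the weights and the $2q$ scales are algebraically dependent over the field generated by the spectra of the shapes. A dependence involves finitely many zeros and a polynomial with rational coefficients. So the bad set is a countable union of projections of Borel sets, and hence is Lebesgue measurable. It has measure zero for each fixed choice of shapes. By Fubini's theorem, it has measure zero.

By~\eqref{eq:match}, the change of coordinates from $(\wt\Lambda,g,g')$ to $(\wt\Lambda,g_2,\ldots,g_q,x)$ is polynomial with polynomial inverse. Applying Fubini's theorem again, for almost every $x\in\Omega^{q+1}$ the non-empty open set $O_x$ contains a point that is not bad. Rescale the corresponding model by a generic positive diagonal matrix, as in Remark~\ref{rmk:rescale}. The result satisfies Assumption~\ref{ass:main}.
\end{proof}

There are finitely many DAGs on $[q]$. So, for each $d$, one list of cumulants up to order $d$ is realized on all DAGs with one source, by models to which Theorem~\ref{thm:dag} applies.

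\section{Algorithm}\label{sec:algorithm}

The proof of Theorem~\ref{thm:parameters} leads to an estimator for perfect interventions. Its input is a radius $R$ and $n$ independent samples $X^{(k)}_1,\ldots,X^{(k)}_n$ from each context. Put $\tau=n^{-1/4}$.

\begin{enumerate}
\item For each $k$, find the zeros of $\widehat M_k(z)=\frac1n\sum_{i=1}^n\exp(zX^{(k)}_i)$ in the disc $|z|<R$.
\item For each zero $z$ of $\widehat M_0$, let $T(z)$ be the set of contexts $k$ in which no zero lies within distance $\tau$ of $z$. Assign $z$ to node $j$ if $T(z)$ is the smallest of these sets that contains $j$.
\item For $k\neq j$, pick a zero $z$ assigned to $j$ and a zero $z'$ of $\widehat M_k$ with $|\im(z/z')|<\tau$. Set $\widehat B_{k,j}=1-\re(z/z')$ and $\widehat B_{j,j}=1$.
\item Return the matrix $\widehat\Lambda$ obtained from $I-\widehat B^{-1}$ by setting to zero all entries of absolute value below $\tau$.
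\end{enumerate}
The algorithm reports failure if a step cannot be carried out.

\begin{proposition}\label{prop:rate}
In the setting of Theorem~\ref{thm:parameters} with perfect interventions, assume that the moment generating functions of the shapes have only simple zeros. Then the following holds for all sufficiently large $R$ outside a countable set. As $n\to\infty$, the support of $\widehat\Lambda$ is $\Gcal$ with probability tending to one, and $\widehat\Lambda-\Lambda=O_\PP(n^{-1/2})$, where $\Lambda$ is in normal form.
\end{proposition}

\begin{proof}
Write $M_k=M_{X^{(k)}}$. Its zeros are simple, since the terms in~\eqref{eq:spectra} are disjoint. Take $R$ such that no $M_k$ vanishes on $|z|=R$, and such that for each $j$ the disc contains a zero $z$ of $M_{\epsilon_j}$ together with all points $z/r_{k,j}$.

On $|z|=R+1$ we have $\E|\widehat M_k(z)-M_k(z)|^2\leq n^{-1}\E e^{2(R+1)|X^{(k)}|}$. Cauchy's integral formula gives $\sup_{|z|\leq R}|\widehat M_k-M_k|=O_\PP(n^{-1/2})$. Apply Rouch\'e's theorem on the circle $|z|=R$ and on small circles around the zeros of $M_k$. With probability tending to one, the zeros of $\widehat M_k$ and $M_k$ in the disc are in bijection, and corresponding zeros are at distance $O_\PP(n^{-1/2})$.

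The algorithm compares finitely many quantities with $\tau$. Each is either $O_\PP(n^{-1/2})$ or converges in probability to a positive constant. So, with probability tending to one, each comparison correctly tests whether the population quantity is zero. By Proposition~\ref{prop:pattern}, a zero of $M_{\epsilon_j}$ has $T(z)=\de(j)\cup\{j\}$. These sets are distinct for distinct $j$, and any of them that contains $j$ contains $\de(j)\cup\{j\}$. Hence Step 2 assigns each zero to its node. By separation, the only zero of $M_k$ on $\R z$ is $z/r_{k,j}$. Therefore $\widehat B-B=O_\PP(n^{-1/2})$, and the claims follow by inverting.
\end{proof}

\section{Outlook}\label{sec:outlook}

We have shown that one observed variable determines the latent DAG in LCD when the noise is non-Gaussian with tails lighter than Poisson. The conclusion fails at Poisson tails, and it fails for every finite set of cumulants. We end with two questions.

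The constructions in Section~\ref{sec:lower} let an intervention change the shape of the noise. If it changes only the scale, there are $q$ unknown distributions instead of $2q$, and those constructions no longer apply.

\begin{problem}
Suppose it is known that $\eta_j'$ and $\eta_j$ have the same distribution for all $j$. Do finitely many cumulants of one observed variable determine a generic model, and if so, how many are needed?
\end{problem}

Proposition~\ref{prop:rate} concerns a fixed model with separated shapes. Its radius and constants depend on the model, and we have not bounded them in terms of $q$. For shapes that are not separated, we have proved identifiability but given no estimator.

\begin{problem}
How many samples of one observed variable are needed to recover the latent DAG, and how much does a second observed variable save?
\end{problem}

\end{document}
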